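# Short Proofs of the Vertex Ordering and Convergence Time Theorems for Distance Optimal Formation Path Planning

Claude

*Autonomous unpublished manuscript*

*Abstract*— Suppose that $n$ indistinguishable agents on a connected graph with unit edge lengths must reach $n$ goal vertices along paths of minimum total length. Yu [1] showed that such paths induce an ordering of their vertices. He also showed that a greedy scheduler based on the ordering finishes within $n+\ell-1$ steps, where $\ell$ is the largest distance from an initial vertex to a goal. We give short, self-contained proofs of both theorems. The first uses one exchange of path endings, performed in both directions. The second counts the values taken by time minus position in the ordering. It holds for arbitrary tie-breaking and with goals switched during the motion, provided that an agent never comes to rest on a goal that another agent must still cross. An example shows that this proviso is needed.

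## I. INTRODUCTION

When indistinguishable agents are to move into a formation on a graph, a minimum cost assignment gives the shortest total distance, but it ignores collisions. Yu and LaValle [2] proved that, with unit edge lengths, this distance can be attained without collisions in $n+\ell-1$ time steps, and that the bound is tight. Yu [1] (see also the conference version [3]) then found the structure behind this result. The vertices on the assigned paths can be numbered so that the number rises by one along every edge of every path [1, Theorem 8]. Moreover, a greedy scheduler that follows this numbering meets the same time bound [1, Theorem 11].

In this paper, we reprove these two theorems from the definitions. The original proof of the ordering inserts one path at a time. It relies on acyclicity and on a separate two-path lemma, and it rearranges paths to remove the orientations it cannot treat directly. We use a single exchange that is valid for every orientation (Theorem 2). The original proof of the time bound tracks a list of occupancy numbers, splits it into sublists, and ends with an induction whose details are omitted. We replace all of this with one observation: the difference between the current time and the number of an agent's vertex takes at most $n$ values before the agents finish (Theorem 4). This argument also proves termination, and it needs no reduction to executions without goal switching.

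Both proofs draw on known ideas. The ordering is a dual potential of a minimum cost flow, so its existence also follows from linear programming duality or from the negative cycle criterion [4, Ch. 9]. Cyclic reassignment of goals is the cyclical monotonicity argument of optimal transport [5, Ch. 5], exchanges between two paths appear in [2], and reading a potential off a spanning tree is standard in network flows [4]. Our shortcut is to exchange only at shared vertices. Such an exchange can be run in either direction, so it gives equations in place of inequalities. No duality theorem, residual network, or flow decomposition is then needed.

For the time bound, the closest work is on greedy packet routing. Bounds of the form "route length plus number of packets minus one" are due to Cidon et al. [6] and to Mansour and Patt-Shamir [7]. The idea of following a delay forward to the packet that causes it comes from the time paths of [7] and the delay races of Lotker and Patt-Shamir [8]. Packets, however, can queue at a node and vanish on delivery, whereas agents block vertices and remain on their goals. We adapt the idea to this setting and invoke none of these results. Goal switching is also the basis of TSWAP [9], which accepts arbitrary assignments and has a weaker time bound.

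Section II states the problem and gives an example. Sections III and IV prove the two theorems. Section V shows that the time bound fails if switching is postponed, as it is in the distributed protocol of [1]. Section VI treats integer edge lengths, and Section VII concludes.

## II. THE FORMATION PROBLEM AND OPTIMAL PATH SETS

Let $G=(V,E)$ be a finite, connected, undirected, simple graph. Its edges have unit length, except in Section VI. Agents $a_1,\dots,a_n$ start on $n$ distinct *initial vertices*, and $n$ distinct *goal vertices* are given. The two sets may overlap. We write $p_i(t)$ for the vertex of $a_i$ at time $t\in\mathbb Z^+=\{0,1,\dots\}$. In each step an agent stays put or crosses one edge. Two agents *collide* if they occupy the same vertex at the same time, or cross the same edge in opposite directions in the same step.

**Problem 1** *Move the agents without collisions so that they come to rest on the goal vertices, one on each.*

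A *path set* $Q=\{q_1,\dots,q_n\}$ consists of $n$ walks whose first vertices $head(q_i)$ are the $n$ initial vertices and whose last vertices $tail(q_i)$ are the $n$ goals. It is *optimal* if its total length $\sum_i len(q_i)$ is minimum. Each member of an optimal path set is a shortest path, since otherwise it could be replaced by one. Hence

$$len(q_i)\le \ell:=\max\{dist(s,g): s \text{ initial},\ g \text{ a goal}\}. \tag{1}$$

The optimal path sets are exactly those with Properties 2–4 of [1].

As an example, let $G$ be the union of the four paths

$$q_1=s_1\,x\,u\,g_1,\qquad q_2=s_2\,x\,y_1\,y_2\,z\,g_2,$$
$$q_3=s_3\,x\,u\,g_1\,z\,g_3,\qquad q_4=s_4\,x\,u\,r_1\,r_2\,g_4,$$

with initial vertices $s_i$ and goals $g_i$. Every $s_i$ is at distance $3$ from $g_1$ and at distance $5$ from the other goals. So this path set is optimal and $\ell=5$. Table I gives a schedule with $n+\ell-1=8$ steps, in which $a_1$ and $a_3$ trade goals at time $3$.

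TABLE I

| Agent | $t=0$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|---|
| $a_1$ | $s_1$ | $x$ | $u$ | $g_1$ | $z$ | $g_3$ | $g_3$ | $g_3$ | $g_3$ |
| $a_2$ | $s_2$ | $s_2$ | $x$ | $y_1$ | $y_2$ | $z$ | $g_2$ | $g_2$ | $g_2$ |
| $a_3$ | $s_3$ | $s_3$ | $s_3$ | $x$ | $u$ | $g_1$ | $g_1$ | $g_1$ | $g_1$ |
| $a_4$ | $s_4$ | $s_4$ | $s_4$ | $s_4$ | $x$ | $u$ | $r_1$ | $r_2$ | $g_4$ |

## III. THE VERTEX ORDERING FROM A CYCLIC EXCHANGE

Let $Q$ be an optimal path set, and let $V(Q)$ be the set of vertices on its paths. For $u$ on $q_i$, let $d_i(u)$ be the length of $q_i$ from its head to $u$. Two paths belong to the same *maximal cluster* if they are joined by a chain of paths in which consecutive members share a vertex.

**Theorem 2** *For every optimal path set $Q$ there is a function $d:V(Q)\to\mathbb Z^+$ such that*

$$d(v)-d(u)=d_i(v)-d_i(u)\quad\text{for all } i \text{ and all } u,v \text{ on } q_i .$$

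*On each maximal cluster, $d$ is unique up to an additive constant.*

PROOF. We need $d=c_i+d_i$ on $q_i$, for integers $c_i$ that satisfy

$$c_j-c_i=d_i(u)-d_j(u)\quad\text{whenever } i\ne j \text{ and } u \text{ lies on both } q_i \text{ and } q_j. \tag{2}$$

Adding a common constant then makes $d$ nonnegative. Regard each equation as an edge $ij$, labeled $u$, of a multigraph on $\{1,\dots,n\}$. The components are the maximal clusters. Solve the equations of a spanning forest, which determines the $c_i$ up to one constant per component.

Any other edge closes a cycle with the forest. Renumber the paths so that this cycle is $1,2,\dots,k$, and let $u_i$ be the label of its edge from $i$ to $i+1$, with indices modulo $k$. The differences $c_{i+1}-c_i$ sum to zero, so the equation of the closing edge holds exactly when

$$\delta:=\sum_{i=1}^{k}\big(d_i(u_i)-d_{i+1}(u_i)\big)=0 .$$

For each $i\le k$, replace $q_i$ by the walk that follows $q_i$ up to $u_i$ and follows $q_{i+1}$ from there on. This walk has length $d_i(u_i)+len(q_{i+1})-d_{i+1}(u_i)$. The heads are kept and the tails are permuted, so we obtain a path set whose total length exceeds that of $Q$ by $\delta$. Hence $\delta\ge0$. Going around the cycle the other way gives $-\delta\ge0$. □

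Restricting $d$ to any cluster gives Theorem 8 of [1]. The order in which $q_i$ meets $u_{i-1}$ and $u_i$ plays no role in the proof. The exchange may use the segment between them twice or drop it, and the length formula covers both cases. We call $d(v)$ the *level* of $v$.

## IV. THE CONVERGENCE TIME OF GREEDY SCHEDULING

Agent $a_i$ travels along $q_i$. A vertex is *ahead of* $a_i$ if it lies on $q_i$ strictly after the position most recently assigned to $a_i$. If $v=tail(q_i)$ is ahead of another agent $a_j$, the operation $switch(q_i,q_j)$ cuts off the part of $q_j$ after $v$ and appends it to $q_i$. This part is nonempty because the tails are distinct, so after a switch both agents have a vertex ahead of them.

An agent $a_i$ standing on $tail(q_i)$ calls the following routine.

> SETTLE$(i)$: if $tail(q_i)$ is ahead of some agent $a_j$, perform $switch(q_i,q_j)$. Otherwise, declare $a_i$ *finished*.

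**Algorithm 1** GREEDYSCHEDULE

**Input:** an optimal path set $Q$ and the function $d$ of Theorem 2

1. Set $p_i(0)=head(q_i)$ for all $i$. Call SETTLE$(i)$ for each $i$ with $len(q_i)=0$.
2. For $t=0,1,\dots$, while some agent is unfinished:
   - Assign to each finished agent its current vertex for time $t+1$.
   - Take the unfinished agents $a_i$ in order of non-increasing level $d(p_i(t))$. Each one *requests* the next vertex $w$ of $q_i$.
     - If $w$ is not yet assigned for time $t+1$, then $a_i$ *moves*: set $p_i(t+1)=w$, and call SETTLE$(i)$ if $w=tail(q_i)$.
     - Otherwise $a_i$ *waits*: set $p_i(t+1)=p_i(t)$.

Ties and switching partners are chosen arbitrarily, and an agent's next vertex is always read from its current path. We also permit additional switches between unfinished agents at any moment. With these conventions Algorithm 1 includes Algorithm 2 of [1], whose pseudocode also tests for a switch one step before arrival.

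**Lemma 3** *Throughout the execution:*

*(a) $Q$ is optimal, and the level rises by one along every edge of every path;*

*(b) the vertex of a finished agent is ahead of no agent;*

*(c) no agents collide.*

PROOF. A switch transfers an untraveled final segment from one path to another. It preserves the heads, the set of tails, the total length, and the directed edges in use. This gives (a).

A switch also preserves the set of vertices that are ahead of at least one agent, and a move can only shrink this set. An agent finishes only on a vertex outside the set. This gives (b).

For (c), suppose that the positions at time $t$ are distinct. A moving agent takes an unassigned vertex. An agent waiting at $u$ also finds $u$ unassigned, because those handled before it either kept their own vertices or moved to a level above $d(u)$. So the positions at time $t+1$ are distinct. No edge is crossed in both directions, since every move raises the level. □

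**Theorem 4** *On a graph with unit edge lengths, in every execution of Algorithm 1 each agent waits at most $n-1$ times and moves at most $\ell$ times. Hence the algorithm solves Problem 1 with minimum total distance in at most $n+\ell-1$ steps.*

PROOF. Let $T_i\le\infty$ be the time at which $a_i$ finishes. For times $t\le T_i$, define the *lag* of $a_i$ as

$$\lambda_i(t)=t-d(p_i(t)).$$

A move leaves the lag unchanged, and a wait raises it by one. We claim that

$$\text{every lag that occurs is the final lag } \lambda_i(T_i) \text{ of some agent.} \tag{3}$$

Given a lag $\lambda$ that occurs, choose $i$ and $t\le T_i$ with $\lambda_i(t)=\lambda$ and $t$ as large as possible. Such a choice exists because $d$ is bounded. Suppose that $t<T_i$. Then $a_i$ requests a vertex $w$ one level above $p_i(t)$. Whether or not the request is granted, $w=p_j(t+1)$ for some $j$. By Lemma 3(b), $a_j$ was unfinished at time $t$, so $t+1\le T_j$. But $\lambda_j(t+1)=t+1-d(w)=\lambda$, contrary to the choice of $t$. Thus $t=T_i$, which proves (3).

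By (3), at most $n$ different lags occur. An agent that waits $m$ times has $m+1$ different lags, so $m\le n-1$. Its moves follow a member of an optimal path set, so by (1) there are at most $\ell$ of them. Therefore $T_i\le n+\ell-1$ for all $i$. The remaining assertions are parts (a) and (c) of Lemma 3. □

This is Theorem 11 of [1]. In Table I, the final lags are $0,1,2,3$. The bound is tight for every $n$ and every $\ell\ge2$, by the example of [2]. Attach the initial vertices as leaves to one end of a path with $\ell-2$ edges, and attach the goals as leaves to the other end. The agents enter the path one at a time, so the last enters no earlier than time $n$ and then needs $\ell-1$ more steps.

Statement (3) also yields the finer claim whose inductive proof is omitted in [1].

**Corollary 5** *In every execution of Algorithm 1 and for each $1\le k\le n$, at least $k$ agents wait fewer than $k$ times.*

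PROOF. If no agent waits $k$ or more times, we are done. Otherwise, among those that do, take one with the smallest initial lag $\lambda$. Its lags include $\lambda,\dots,\lambda+k-1$, and by (3) these are the final lags of $k$ different agents. None of these agents waits $k$ or more times, since its initial lag would then be less than $\lambda$. □

## V. POSTPONED SWITCHING IN DISTRIBUTED SCHEDULING

The test in SETTLE requires knowledge of paths whose agents may be far away. The distributed protocol of [1, Schedule 12] avoids it. There an agent rests on its goal and switches only when a neighbor requests that vertex. Lemma 3(b) then fails, and so can the exact time bound.

**Proposition 6** *If switches are postponed in this way, then on the example of Section II some choice of tie-breaks takes at least $n+\ell$ steps.*

PROOF. Let the agents enter $x$ in the order $a_1,a_2,a_3,a_4$. At time $4$ they occupy $g_1,y_2,u,x$, respectively. Now $a_3$ requests $g_1$ and switches with $a_1$, so both $a_1$ and $a_2$ request $z$. If $a_2$ wins, then $a_1$, $a_3$ and $a_4$ all wait. At time $5$, agent $a_4$ is still four edges from $g_4$, so it cannot arrive before time $9=n+\ell$. □

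Thus the exact bound $n+\ell-1$, announced for this protocol in Section V of [1], does not hold for all tie-breaks. The formal statement there, Proposition 13, asserts only an $O(n+\ell)$ bound, which we neither prove nor dispute.

## VI. EDGES OF INTEGER LENGTH

Now let the edges have positive integer lengths at most $D$. Agents travel at unit speed, and no two may share a vertex. Each edge has a capacity of at least one, which limits the number of agents in its interior. The proof of Theorem 2 never used unit lengths, so it applies unchanged. Combining it with the staggered departures of [2] gives the upper bound in Theorem 16 of [1].

**Proposition 7** *In this setting, Problem 1 has a solution of minimum total distance that takes at most $\ell+(n-1)D$ steps.*

PROOF. Take an optimal path set, and extend $d$ linearly along its edges. Number the agents by non-increasing initial level. Let $a_i$ depart at time $(i-1)D$ and travel without pausing until it finishes. It calls SETTLE whenever it stands on the tail of its path, including at time $0$. As in Lemma 3, $Q$ stays optimal, a traveling agent gains level at unit rate, and no agent runs into a finished one.

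Consider two other agents $a_i$ and $a_j$ with $i<j$. If neither has departed, they occupy different initial vertices. If only $a_i$ has departed, it is strictly above $a_j$, which is on a vertex. If both have departed, their levels differ by at least $(j-i)D\ge D$, so they share neither a vertex nor the interior of an edge. By (1), every agent finishes by time $(n-1)D+\ell$. □

## VII. CONCLUSION AND FUTURE WORK

The vertex ordering exists because a cyclic exchange at shared vertices can be run in both directions, and neither direction can shorten an optimal path set. The greedy time bound holds because every lag that occurs is the final lag of one of the $n$ agents. The second argument needs each agent to check on arrival that its goal is no longer in anyone's way. It would be interesting to determine the exact worst-case convergence time when this check is postponed.
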